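# The value of side information in one-bit correlation estimation: Nothing at weak correlation, less than a factor two anywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Two terminals hold correlated strings of $n$ uniform bits, and a statistician wants to estimate the correlation $\rho$. If each terminal sends one bit, a recent theorem of Chen, Watanabe and Yu shows that parities maximize the Fisher information. In Amari's *helper problem*, the statistician instead sees one of the strings in full. There, an encoder that is optimal for all $n$ was known only at $\rho=0$. We solve the helper problem at weak correlation: for every $n$ and every $|\rho|\le 1/5$, the only optimal encoders send a single letter. We also solve it when $n(1-|\rho|)$ is small, where the full parity is optimal. For all $n$ and $\rho$, we prove that the Fisher information is at most $(1-\rho^2)^{-2}$. Consequently, full side information never improves on a pair of parity bits by more than a factor $e-1<2$. The exact optimum between the two solved regimes remains open.

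## 1 Introduction

Data about one phenomenon are often collected in different places, and moving them is costly. A basic example is the estimation of the correlation between two binary strings. Neither string alone says anything about the parameter, so everything depends on what is communicated.

Amari (2011) asked which one-bit summary of the first string is most useful to a statistician who holds all of the second. He proved that sending a single letter is optimal when the strings are independent, and showed that it can be beaten at strong correlation. Amari and Kobayashi conjectured that parities are optimal when *both* strings are reduced to one bit. Chen, Watanabe and Yu (2026b) have now proved that conjecture.

Their theorem does not answer the question with side information. A statistician who sees the second string can tell how reliable the received bit is and weight it accordingly. Parities gain nothing from this, but other encoders do. It is therefore not clear that a single letter stays optimal on any interval around zero that does not shrink with the block length, or how much side information is worth in general.

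These questions resemble one that Dorner, Nastl and Hardt (2024) studied for model evaluation. They first show, by the Cramér–Rao bound, that the best use of a cheap proxy is to subtract it as a control variate. They then use the rigidity of binary variables to show that a weak proxy cannot remove much variance, which caps the savings at a factor two. In our problem the side information supplies the proxy. The first step has a direct analogue here, while our bounds require new inequalities.

### 1.1 Our contributions

Write $I(f,\rho)$ for the Fisher information of an encoder $f$ with full side information.

- Our main result shows that single letters are the only optimal encoders for $|\rho|\le1/5$, at every block length. Any other encoder loses in proportion to its Fourier weight above degree one (Theorem 2).
- The parity of all letters is the only optimal encoder, up to sign, when $n(1-|\rho|)\le(1+|\rho|)/8$ (Theorem 4).
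- For all parameters, $I(f,\rho)\le(1-\rho^2)^{-2}$ (Theorem 5). It follows that side information is always worth less than doubling the number of blocks (Corollary 6).

By data processing, Theorems 2 and 4 strengthen the theorem of Chen, Watanabe and Yu in their ranges. Outside these ranges we determine the optimum only up to the factor $e-1$.

## 2 Formal setup and motivation

Let $(X_i,Y_i)$, $i\le n$, be independent pairs of uniform signs with $\mathbb E X_iY_i=\rho\in(-1,1)$. An encoder is a function $f:\{\pm1\}^n\to\{\pm1\}$, and the statistician observes $(f(X),Y)$. We identify $f$ with its multilinear extension
$$f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i .$$
It is bounded by one on $[-1,1]^n$, and $\sum_S\hat f(S)^2=1$ (O'Donnell, 2014).

The side information gives the statistician a *proxy* for the transmitted bit,
$$m_y(\rho):=\mathbb E[f(X)\mid Y=y]=f(\rho y).$$
Constant encoders carry no information, so we assume that $f$ is non-constant. Then $|f|<1$ on $(-1,1)^n$. Since the law of $Y$ does not depend on $\rho$, the score and the Fisher information are
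$$\frac{m_Y'(\rho)}{1-m_Y(\rho)^2}\big(f(X)-m_Y(\rho)\big)
\qquad\text{and}\qquad
I(f,\rho)=\mathbb E\,\frac{m_Y'(\rho)^2}{1-m_Y(\rho)^2}. \tag{1}$$
Replacing $Y$ by $-Y$ shows that $I(f,\rho)=I(f,-\rho)$. In proofs about $I$ we therefore take $\rho\ge0$.

### 2.1 Subtracting the proxy is optimal

An estimator is *locally unbiased* at $\rho_0$ if its mean equals $\rho+o(\rho-\rho_0)$. The following standard fact plays the role of the optimality theorem of Dorner et al. (2024).

**Proposition 1.** *Suppose that $I(f,\rho_0)>0$ and that $f$ is applied to $N$ independent blocks. The least variance at $\rho_0$ of a locally unbiased estimator is $1/(N\,I(f,\rho_0))$. It is attained by averaging*
$$\rho_0+\frac{m_Y'(\rho_0)}{I(f,\rho_0)\,(1-m_Y(\rho_0)^2)}\big(f(X)-m_Y(\rho_0)\big)$$
*over the blocks.*

*Proof.* The lower bound is the Cramér–Rao inequality. By (1), the displayed estimator is $\rho_0$ plus the score divided by the information, which is the case of equality. ∎

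### 2.2 The sample efficiency of side information

For the parity of the first $k$ letters, the proxy is $\rho^kY_1\cdots Y_k$. One bit from the second terminal thus suffices to compute it. The best parity has information
$$M_n(\rho):=\max_{1\le k\le n}\frac{k^2\rho^{2k-2}}{1-\rho^{2k}},\qquad M_n(0)=1 .$$
Chen, Watanabe and Yu (2026b, Theorem 1) prove that no pair of bits $(f(X),g(Y))$ has Fisher information above $M_n(\rho)$. Our proofs do not use their theorem, but it makes $M_n$ the right baseline. Adapting the terminology of Dorner et al., we define the *sample efficiency factor* of side information as
$$\tau_n(\rho):=\frac{\max_f I(f,\rho)}{M_n(\rho)}\ \ge 1 .$$

### 2.3 Other encoders come very close to parity

Consider the majority of three letters at $\rho^2=1/3$. Here $|m_y'|=1$ for all $y$. Moreover, $m_y^2=16/27$ if the letters of $y$ agree, and $m_y^2=4/27$ otherwise. Hence
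$$I=\frac14\cdot\frac{27}{11}+\frac34\cdot\frac{27}{23}=\frac{378}{253}\approx1.494,
\qquad\text{while}\qquad M_3=1.5 .$$
The varying denominator in (1) rewards encoders whose proxy is occasionally very accurate. For large $n$ this denominator can be exponentially small, and controlling it is the main difficulty.

## 3 When side information is worthless

### 3.1 A single letter is optimal at weak correlation

Let $W(f)=\sum_{|S|\ge2}\hat f(S)^2$.

**Theorem 2.** *For every $n$, every encoder $f$ and every $|\rho|\le1/5$,*
$$I(f,\rho)\le\frac{1-W(f)/14}{1-\rho^2}.$$
*In particular $\tau_n(\rho)=1$, and the maximizers are exactly the functions $\pm x_i$.*

The proof is in Appendix A.1. Given $Y$, the diagonal terms of (1) are proportional to the squared Pearson correlations between the transmitted bit and the individual letters. These squared correlations sum to $1-\delta$, where $\delta$ is the share of variance that no linear function of the letters explains. We show that the off-diagonal terms recover only $O(\rho^2)$ times $\mathbb E\delta$. The reason is that a two-valued variable cannot be almost linear and also correlate substantially with several independent letters.

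The theorem also has a consequence for testing. Let $P_\rho$ be the law of $(f(X),Y)$.

**Corollary 3.** *For $\rho_0,\rho_1\in[-1/5,1/5]$, a single letter maximizes the Hellinger distance between $P_{\rho_0}$ and $P_{\rho_1}$.*

*Proof.* The curve $\rho\mapsto\sqrt{P_\rho}$ lies on the unit sphere and has speed $\frac12\sqrt{I(f,\rho)}\le\frac12(1-\rho^2)^{-1/2}$. The angle between its endpoints is therefore at most $\frac12|\arcsin\rho_1-\arcsin\rho_0|$. For a single letter, the inner product of the endpoints is
$$\tfrac12\sqrt{(1+\rho_0)(1+\rho_1)}+\tfrac12\sqrt{(1-\rho_0)(1-\rho_1)},$$
which is the cosine of this bound. ∎

### 3.2 The full parity is optimal when disagreements are rare

**Theorem 4.** *If $n(1-|\rho|)\le(1+|\rho|)/8$, then*
$$I(f,\rho)\le\frac{n^2\rho^{2n-2}}{1-\rho^{2n}},$$
*with equality exactly for $f=\pm x_1\cdots x_n$. In particular $\tau_n(\rho)=1$.*

In this regime, most of the information comes from detecting a single disagreement between $X$ and $Y$. An encoder can detect double disagreements only by missing some single ones, and Appendix A.2 shows that this trade never pays.

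## 4 Limited gains at every correlation

The next bound holds without restrictions on $n$ or $\rho$.

**Theorem 5.** *For every $n$, every encoder $f$ and every $\rho\in(-1,1)$,*
$$I(f,\rho)\le\frac1{(1-\rho^2)^2}.$$

A proxy that is close to one and changes quickly with $\rho$ must bend sharply in order to stay below one. We measure this bending at complex values of $\rho$, where Parseval's identity limits it on average over $Y$. The details are in Appendix A.3.

**Corollary 6.** *For all $n$ and $\rho$, we have $\tau_n(\rho)\le e-1$. Moreover, suppose that $N$ independent blocks are observed. The encoder for each block may be random and may depend on what the statistician saw in earlier blocks. Then every estimator that is locally unbiased at $\rho$ has variance at least $1/((e-1)N M_n(\rho))$.*

We prove this in Appendix A.4. Two parity bits from each of $2N$ blocks are thus more informative than any one-bit encoding of $N$ blocks with full side information.

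To our knowledge, the best dimension-free bound that follows from earlier work is $I(f,\rho)\le(1-|\rho|)^{-2}$ (see Section 5). The table compares the resulting bounds on $\tau_n$ for unrestricted block length, rounded to two decimals.

| $\rho$ | $0.2$ | $0.5$ | $0.7$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|
| From $(1-\rho)^{-2}$ | 1.50 | 3.00 | 4.31 | 5.56 | 6.18 |
| Theorems 2 and 5 | 1 | 1.33 | 1.49 | 1.54 | 1.54 |

## 5 Related work

**One-bit multiterminal inference.** Han and Amari (1998) survey inference from separately compressed data. Amari (2011) solves the one-bit helper problem at $\rho=0$. For nonzero correlation he analyzes linear-threshold encoders, and finds that sending letters is best when the correlation is small but not when it is large. For fixed $n$, continuity extends the result at zero to a neighborhood that may depend on $n$. Theorem 2 covers all encoders on a fixed interval.

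Chen, Watanabe and Yu (2026a) prove special cases of the Amari–Kobayashi conjecture. They also discuss the version with side information, where they observe that parities need not maximize Kullback–Leibler divergence. Their second paper (2026b) proves the conjecture for all pairs of bits.

**Estimation with many bits.** Hadar, Liu, Polyanskiy and Shayevitz (2019) determine the asymptotic minimax error of correlation estimation under a communication budget. For local bounds, they shift the correlation to zero by replacing a $|\rho|$ fraction of the letters with shared randomness. Combining this shift with Amari's bound at zero gives the baseline $(1-|\rho|)^{-2}$. Theorem 5 improves it by the factor $(1+|\rho|)^2$.

**Mutual information.** The same two settings arise for mutual information. Pichler, Piantanida and Matz (2018) solve the problem for a pair of bits. The version with side information is the conjecture of Courtade and Kumar (2014). Samorodnitsky (2016) proved it at weak correlation, and Mahdavifar and Beirami (2026) give a proof for all correlations. Theorem 2 is a Fisher-information counterpart of Samorodnitsky's result. Those theorems compare $P_\rho$ with $P_0$, whereas Fisher information compares it with nearby laws.

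**Sources of the techniques.** The sample efficiency factor comes from Dorner et al. (2024), who build on the control-variate estimators of Chaganty et al. (2018) and Angelopoulos et al. (2023). Step 3 of Appendix A.1 is an explicit biased version of the theorem of Friedgut, Kalai and Naor (2002), and uses their idea of squaring the linear part. See Jendrej, Oleszkiewicz and Wojtaszczyk (2015) for other extensions. Lemma 9 is modeled on the classical Bernstein–Szegő inequality, with a Hardy norm in place of the degree.

## 6 Discussion

Side information lets the statistician weight each bit by its reliability, but our results leave little room to profit from this. The gain is zero at weak correlation and when disagreements are rare, and it is below a factor $1.72$ everywhere else.

We have not determined whether $\tau_n(\rho)=1$ for all parameters. The constants $1/5$ and $1/8$ are not optimized. A single letter cannot be optimal beyond $|\rho|=1/\sqrt3$, where the parity of two letters overtakes it. The example in Section 2.3 shows that a proof reaching this threshold would have to be accurate to within half a percent on majority.

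## A Proofs

### A.1 Theorem 2

We need two lemmas. The first handles one off-diagonal term of (1). Subscripts on $r$, $p$ and $q$ denote partial derivatives.

**Lemma 7.** *Let $r(x_1,x_2)$ be affine in each variable and positive on $[-\rho,\rho]^2$. With all functions evaluated at $(\rho Y_1,\rho Y_2)$,*
$$\mathbb E\Big[Y_1Y_2\frac{r_1r_2}{r}\Big]\le\rho^2\,\mathbb E\Big[\frac{19}{16}\frac{r_{12}^2}{r}-3\frac{r_{12}r_1r_2}{r^2}+2\frac{r_1^2r_2^2}{r^3}\Big].$$

*Proof.* Both sides vanish at $\rho=0$, so let $\rho>0$. The quantities $\kappa=r_{12}$ and $\Delta=r\kappa-r_1r_2$ are constants. Hence $r_1r_2/r=\kappa-\Delta/r$, and
$$\partial_1\partial_2\frac{r_1r_2}{r}=\frac{2\Delta^2}{r^3}-\frac{\kappa\Delta}{r^2}\ \le\ \psi(r):=\frac{2\Delta^2}{r^3}-\frac{\kappa\Delta}{r^2}+\frac{3\kappa^2}{16r}.$$
The left side of the lemma equals $\rho^2$ times the average of this mixed derivative over $[-\rho,\rho]^2$.

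The function $\psi$ is convex on $(0,\infty)$, since $\psi''(r)=\frac38(8\Delta-\kappa r)^2/r^5$. Each value of $r$ on the square is a convex combination of its four corner values, with weights that average to $1/4$. By Jensen's inequality, the average of $\psi(r)$ over the square is at most its average over the corners. Substituting $\Delta=r\kappa-r_1r_2$ gives the claim. ∎

Call a random variable a *standardized bit* if it takes two values and has mean zero and variance one. The two values of such a variable $U$ have product $-1$. If $\gamma$ denotes their sum and $v=\max|U|$, then
$$U^2=1+\gamma U,\qquad \mathbb EU^4=1+\gamma^2,\qquad |\gamma|=v-1/v. \tag{2}$$
Every function of $U$ is affine in $U$. Thus any centered variable $\chi$ satisfies $\mathbb E[\chi\mid U]=bU$, where $b=\mathbb E[U\chi]$.

**Lemma 8.** *Let $U$ and $\chi$ be standardized bits with correlation $b$, and assume $\chi^2\le3/2$. Then*
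$$\mathbb E[U^2(\chi-bU)^2]\le\tfrac32(1-b^2).$$

*Proof.* Since $\mathbb E(\chi-bU)^2=1-b^2$, the claim is immediate if $U^2\le3/2$ always holds. Otherwise, (2) gives $|\gamma|>s_0:=\sqrt{3/2}-\sqrt{2/3}=1/\sqrt6$. It also gives $\chi^2=1+s\chi$ with $|s|\le s_0$. Put $w=|\gamma b|\ge s_0|b|$. Then
$$\mathbb E[U^2(\chi-bU)^2]=\mathbb E[U^2\chi^2]-b^2\,\mathbb EU^4=1+\gamma sb-(1+\gamma^2)b^2\le1-b^2+w(s_0-w).$$
If $w\ge s_0$, the last term is non-positive. If $w<s_0$, it is at most $s_0^2(1-|b|)\le(1-b^2)/6$. ∎

We now prove the theorem for $0\le\rho\le1/5$.

**Step 1: Reduction to conditional correlations.** Let $p=(1+f)/2$ and $q=1-p$, evaluated at $\rho Y$. Since $1/(pq)=1/p+1/q$, equation (1) becomes
$$I(f,\rho)=\mathbb E\sum_i\frac{p_i^2}{pq}+2\sum_{i<j}\mathbb E\Big[Y_iY_j\Big(\frac{p_ip_j}{p}+\frac{q_iq_j}{q}\Big)\Big]. \tag{3}$$

Conditionally on $Y=y$, define the standardized bits
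$$\chi_i=\frac{X_i-\rho y_i}{\sqrt{1-\rho^2}},\qquad U=\frac{\mathbf 1\{f(X)=1\}-p}{\sqrt{pq}} .$$
The $\chi_i$ are independent, and $\chi_i^2\le(1+\rho)/(1-\rho)\le3/2$. By (2), $\chi_i^2=1+s_i\chi_i$ with $s_i^2\le1/6$. For $U$ we have $\gamma=(q-p)/\sqrt{pq}$.

Taylor expansion of $p$ around $\rho y$ gives the orthonormal expansion
$$U=\sum_{S\ne\emptyset}b_S\prod_{i\in S}\chi_i,\qquad b_S=\frac{(1-\rho^2)^{|S|/2}\,\partial_Sp}{\sqrt{pq}}.$$
Define
$$\delta=\sum_{|S|\ge2}b_S^2=1-\sum_ib_i^2,\qquad A=\sum_{i<j}b_i^2b_j^2,\qquad T=\sum_{i<j}b_{ij}b_ib_j .$$

For each pair $i<j$ in (3), fix the other coordinates of $Y$ and apply Lemma 7 to $p$ and to $q$. The derivatives of $q$ are the negatives of those of $p$, and
$$\frac1{p^2}-\frac1{q^2}=\frac{\gamma}{(pq)^{3/2}},\qquad\frac1{p^3}+\frac1{q^3}=\frac{1+\gamma^2}{(pq)^2}.$$
Using also $\sum_{i<j}b_{ij}^2\le\delta$, we obtain
$$(1-\rho^2)\,I(f,\rho)\le\mathbb E_Y\Big[1-\delta+\frac{2\rho^2}{1-\rho^2}J\Big],\qquad J:=\frac{19}{16}\delta-3\gamma T+2(1+\gamma^2)A. \tag{4}$$
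Steps 2 and 3 show that $J\le11\delta$ for every $y$. All expectations in these two steps are conditional on $Y=y$.

**Step 2: Control-variate residuals.** Let $Z_i=\chi_i-b_iU$. For $i\ne j$, equation (2) and $\mathbb E[\chi_i\mid U]=b_iU$ give
$$\mathbb E[U^2Z_iZ_j]=\mathbb E[U^2\chi_i\chi_j]-b_ib_j\,\mathbb EU^4=\gamma b_{ij}-(1+\gamma^2)b_ib_j .$$
Expanding $\mathbb E[U^2(\sum_ib_iZ_i)^2]\ge0$ and applying Lemma 8 yields
$$(1+\gamma^2)A-\gamma T\le\frac12\sum_ib_i^2\,\mathbb E[U^2Z_i^2]\le\frac34\sum_ib_i^2(1-b_i^2).$$
The last sum equals $\delta(1-\delta)+2A$, which is at most $\delta+2A$. Therefore
$$J=\frac{19}{16}\delta+3\big[(1+\gamma^2)A-\gamma T\big]-(1+\gamma^2)A\le\frac{55}{16}\delta+\Big(\frac72-\gamma^2\Big)A. \tag{5}$$

**Step 3: Bounding $A$ by $\delta$.** Let
$$L=\sum_ib_i\chi_i,\qquad H=U-L,\qquad Q=\sum_{i<j}b_ib_j\chi_i\chi_j .$$
Then $\mathbb EH^2=\delta$ and $\mathbb EQ^2=A$, and $H$ is orthogonal to all terms of degree at most one.

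By (2), $(U-\gamma/2)^2=1+\gamma^2/4$ is constant. The degree-two part of $(L-\gamma/2)^2-(U-\gamma/2)^2$ is therefore $2Q$. Factoring this difference of squares and taking the inner product with $Q$ gives
$$2A=-\mathbb E[H(L-\gamma/2)Q]-\mathbb E[H(U-\gamma/2)Q]. \tag{6}$$
By Cauchy–Schwarz, the second term is at most $\sqrt{\delta A\,(1+\gamma^2/4)}$.

In the first term, only the parts of $(L-\gamma/2)Q$ of degrees two and three contribute.

- The degree-two coefficients are $b_ib_j(s_ib_i+s_jb_j-\gamma/2)$. Since $(s_ib_i+s_jb_j)^2\le1/3$, their squares sum to at most $(2/3+\gamma^2/2)A$.
- The degree-three coefficients are $3b_ib_jb_k$. Their squares sum to $9\sum_{i<j<k}b_i^2b_j^2b_k^2\le3A\sum_kb_k^2\le3A$.

Hence (6) implies
$$2A\le\sqrt{\delta A}\,\Big(\sqrt{11/3+\gamma^2/2}+\sqrt{1+\gamma^2/4}\Big).$$
With $(u+v)^2\le\frac32u^2+3v^2$, this gives $A\le(17+3\gamma^2)\delta/8$.

If $\gamma^2\ge7/2$, the last term of (5) is non-positive. Otherwise it is at most
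$$\frac{(7-2\gamma^2)(17+3\gamma^2)}{16}\,\delta\le\frac{119}{16}\,\delta .$$
In both cases, $J\le\frac{174}{16}\delta\le11\delta$.

**Step 4: Conclusion.** Since $\rho^2/(1-\rho^2)\le1/24$, inequality (4) now gives
$$(1-\rho^2)\,I(f,\rho)\le1-\tfrac1{12}\,\mathbb E_Y\delta .$$
As $4pq\le1$, we have $b_S^2\ge(1-\rho^2)^{|S|}(\partial_Sf(\rho y))^2$. By Parseval's identity,
$$\mathbb E_Y\delta\ge\sum_R\hat f(R)^2\sum_{S\subseteq R,\ |S|\ge2}(1-\rho^2)^{|S|}\rho^{2|R\setminus S|}\ge(1-\rho^2)^2\,W(f).$$
The last step holds because the inner sum is the probability of at least two successes in $|R|$ trials with success probability $1-\rho^2$. The stated bound follows from $(24/25)^2/12>1/14$.

Finally, a single letter attains $1/(1-\rho^2)$, and a non-constant Boolean function with $W(f)=0$ equals $\pm x_i$ for some $i$ (O'Donnell, 2014, Exercise 1.19). ∎

### A.2 Theorem 4

Let $D$ be the number of coordinates in which $X$ and $Y$ differ. The score of $(X,Y)$ is $n/(1+\rho)-2D/(1-\rho^2)$. Observing $(f(X),Y)$ is equivalent to observing $(B,Y)$, where $B=\mathbf 1\{f(X)\ne f(Y)\}$. The score of a statistic is the conditional expectation of the full score, so
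$$I(f,\rho)=\frac{4}{(1-\rho^2)^2}\big(\operatorname{Var}D-\mathcal E(f)\big),\qquad\mathcal E(f):=\mathbb E\operatorname{Var}(D\mid B,Y).$$
We show that the full parity, for which $B\equiv D\pmod 2$, minimizes $\mathcal E$. All congruences below are modulo two.

Put $t=n(1-\rho)/(1+\rho)\le1/8$ and $w_d=\mathbb P(D=d)$. The variable $D$ is binomial and independent of $Y$, with $w_1=tw_0$ and $w_d\le w_0t^d/d!$. Define
$$e_d(y)=\mathbb P(B\not\equiv d\mid D=d,\,Y=y),\qquad\eta=\mathbb E\,e_1(Y).$$
Then $e_0=0$, and $\eta$ is the fraction of edges of the cube on which $f$ is constant. Given $D=d$, walk from $Y$ to $X$ by flipping the differing coordinates in random order. Each step is a uniformly random edge, so a union bound gives $\mathbb E\,e_d(Y)\le d\eta$.

For a finitely supported measure $\mu$ on the integers with total mass $|\mu|$, let
$$V(\mu)=\min_a\sum_d\mu_d(d-a)^2=\frac1{2|\mu|}\sum_{d,d'}\mu_d\mu_{d'}(d-d')^2,\qquad V(0)=0 .$$
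The first formula shows that $V$ is monotone in $\mu$.

Fix $y$. For $j\in\{0,1\}$, let $\mu^j_d=\mathbb P(D=d,B=j\mid Y=y)$, and let $w^j$ be the restriction of $w$ to $d\equiv j$. Then $\mathcal E(f)=\mathbb E_Y[V(\mu^0)+V(\mu^1)]$, while the full parity has error $\mathcal E^*=V(w^0)+V(w^1)$. Set $\nu^j_d=w^j_d(1-e_d)$, so that $\nu^j\le\mu^j$.

**Removing mass lowers the error only slightly.** Use $|\nu^j|\le|w^j|$ and $(1-e_d)(1-e_{d'})\ge1-e_d-e_{d'}$ in the second formula for $V$. This gives
$$V(\nu^0)+V(\nu^1)\ge\mathcal E^*-\sum_{d\ge1}w_de_dv_d,\qquad v_d:=\mathbb E[(D-d)^2\mid D\equiv d].$$
For $j\in\{0,1\}$ we have
$$\mathbb E[(D-j)^2\mid D\equiv j]\le\sum_{l\text{ even}}\frac{l^2t^l}{l!}=t\sinh t+t^2\cosh t\le\frac1{30}.$$
Also $(D-d)^2\le(D-j)^2+(d-j)^2$ whenever $D,d\ge j$. Hence $v_1\le1/30$, and $v_d\le d^2+1/30$ for $d\ge2$. It follows that
$$\mathbb E_Y\sum_{d\ge1}w_de_dv_d\le\eta w_1\sum_{d=1}^{n}\frac{t^{d-1}v_d}{(d-1)!}\le\eta w_1\Big[\frac{e^t}{30}+(t^2+3t+1)e^t-1\Big]\le0.62\,\eta w_1 .$$

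**Missed single disagreements raise the error by more.** The measure $\mu^0$ dominates $\nu^0$ plus an atom of mass $w_1e_1$ at $d=1$. Let $a$ be the mean of $\nu^0/|\nu^0|$. Since $|\nu^0|\ge w_0$, we have $0\le a\le t\sinh t\le1/60$. Adding the atom increases $V$ by
$$\frac{|\nu^0|\,w_1e_1}{|\nu^0|+w_1e_1}(1-a)^2\ge\frac{(59/60)^2}{1+t}\,w_1e_1\ge0.85\,w_1e_1 .$$

Together, the two estimates give $\mathcal E(f)\ge\mathcal E^*+0.23\,\eta w_1$. Finally, $\eta=0$ holds exactly when $f$ changes sign along every edge, that is, when $f=\pm x_1\cdots x_n$. ∎

### A.3 Theorem 5

**Lemma 9.** *Let $G(\zeta)=\sum_{j\ge0}c_j\zeta^j$ have real, square-summable coefficients. If $|G|\le1$ on $(-1,1)$ and $|c_0|<1$, then*
$$\frac{c_1^2}{1-c_0^2}\le\sum_{j\ge0}c_j^2 .$$

*Proof.* Replacing $G$ by $\pm G(\pm\zeta)$, we may assume that $c:=c_0\ge0$ and $c_1\ge0$. Write
$$s=\sqrt{1-c^2},\qquad a=c_1/s,\qquad b=a^2-1,\qquad R=\Big(\sum_{j\ge2}c_j^2\Big)^{1/2}.$$
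The claim reads $a^2\le c^2+a^2s^2+R^2$, which is equivalent to $R^2\ge c^2b$. This is trivial if $b\le0$.

Otherwise, let $\zeta=s/a\in(0,1)$. By Cauchy–Schwarz,
$$1\ge G(\zeta)\ge c+s^2-\frac{R\zeta^2}{\sqrt{1-\zeta^2}}=c+s^2-\frac{Rs^2}{\sqrt{(b+1)(b+c^2)}} .$$
Since $c+s^2-1=c(1-c)$, we get
$$R^2\ge\frac{c^2(b+1)(b+c^2)}{(1+c)^2}=c^2b+\frac{c^2(b-c)^2}{(1+c)^2}\ge c^2b. \qquad∎$$

To prove the theorem, let $\varphi(\zeta)=(\rho+\zeta)/(1+\rho\zeta)$. This map preserves both the interval $(-1,1)$ and the unit circle. For each $y$, the function
$$G_y(\zeta)=f(\varphi(\zeta)\,y)=\sum_jc_j(y)\zeta^j$$
is analytic near the closed unit disc, has real coefficients, and is bounded by one on $(-1,1)$. Its first two coefficients are $c_0=m_y(\rho)$ and $c_1=(1-\rho^2)m_y'(\rho)$.

Lemma 9 and Parseval's identity on the circle give
$$(1-\rho^2)^2\,I(f,\rho)\le\mathbb E_Y\sum_jc_j(Y)^2=\frac1{2\pi}\int_0^{2\pi}\mathbb E_Y\big|f(\varphi(e^{i\theta})Y)\big|^2\,d\theta .$$
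For $|z|=1$, Parseval's identity on the cube gives $\mathbb E_Y|f(zY)|^2=\sum_S\hat f(S)^2|z|^{2|S|}=1$. The right side therefore equals one. ∎

### A.4 Corollary 6

At $\rho=0$, Theorem 5 gives $\tau_n=1$. Otherwise write $\rho^2=e^{-u}$, and let $\pi_k=k^2e^u/(e^{ku}-1)$ be the information of a parity of $k$ letters.

**Case 1: $nu<1$.** Data processing gives $I(f,\rho)\le n/(1-\rho^2)$. Hence
$$\frac{I(f,\rho)}{\pi_n}\le\frac{e^{nu}-1}{n(e^u-1)}\le\frac{e^{nu}-1}{nu}\le e-1 .$$

**Case 2: $u>2$.** Theorem 5 gives $I(f,\rho)/\pi_1\le1/(1-e^{-2})<e-1$.

**Case 3: $nu\ge1$ and $u\le2$.** The least $k$ with $ku\ge1$ satisfies $k\le n$ and $x:=ku\in[1,2]$. Theorem 5 gives
$$\frac{I(f,\rho)}{\pi_k}\le\frac{e^{x}-1}{4k^2\sinh^2(u/2)}\le\frac{e^x-1}{x^2}.$$
The last function equals $\sum_{j\ge1}x^{j-2}/j!$ and is therefore convex for $x>0$. Its values at $1$ and $2$ are $e-1$ and $(e^2-1)/4<e-1$.

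This proves $\tau_n(\rho)\le e-1$.

For the statement about $N$ blocks, reveal each chosen encoder to the statistician, which can only increase the Fisher information. Given the past, the choice of encoder does not depend on $\rho$ and is independent of the new block. By the chain rule, each block contributes at most $(e-1)M_n(\rho)$ to the total information. The Cramér–Rao inequality completes the proof. ∎
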